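# Bagged Optimistic Mirror Descent for Random-Order Online Optimization with Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random-order model of Garber et al. (2020), an adversary fixes $T$ possibly non-convex losses whose average is convex, and the learner meets them in uniformly random order. Near-optimal dimension-free regret is known only when every loss is smooth (Sherman et al., 2021). We determine the minimax regret for losses that are merely Lipschitz.

Our starting point is the analysis of optimistic Online Mirror Descent (OMD) by Chen et al. (2023), which asks for convexity and smoothness of the expected loss alone. We carry this analysis over to sampling without replacement by averaging optimistic learners that each ignore a random half of the data. The resulting algorithm has $O(GD\sqrt T)$ regret for a convex average and $O(\frac{G^2}{\lambda}\log T)$ regret for a $\lambda$-strongly convex average. Both rates are optimal, and both have variance-dependent refinements.

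The algorithm revisits old losses, and we prove that this is necessary. For first-order learners that query only the current loss, even polynomially many times, the dimension-free minimax rates are $\Theta(GD\,T^{2/3})$ and $\Theta(\frac{G^2}{\lambda}T^{1/3})$.

## 1 Introduction

When losses are drawn i.i.d., gradient methods need only the expected loss to be convex. When an adversary orders the losses, a convex average does not prevent linear regret (Garber et al., 2020). A shuffled data set lies between these cases. Each loss is a uniform sample from the data set, but it is correlated with everything the learner has already seen. This paper determines the cost of that correlation.

### 1.1 The Random-Order Model with Cumulative Convexity

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $T\ge2$. An adversary fixes continuously differentiable losses $\phi_1,\dots,\phi_T$. *Cumulative convexity* means that their average $F=\frac1T\sum_i\phi_i$ is convex. Let $x^\star$ minimize $F$ over $\mathcal X$.

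Nature draws a uniform permutation $\pi$. In round $t$ the learner plays $x_t\in\mathcal X$ and then receives $f_t=\phi_{\pi(t)}$. The regret is
$$
\mathbf{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)=\sum_{t=1}^Tf_t(x_t)-TF(x^\star).
$$

We distinguish two kinds of learners. After round $t$, a learner *with replay* may query values and gradients of any of $f_1,\dots,f_t$ at points of $\mathcal X$. A *one-pass* learner may query only $f_t$. Its queries may be adaptive, and its memory and computation are unlimited.

Two quantities measure the spread of the losses:
$$
\sigma^2=\sup_{x\in\mathcal X}\frac1T\sum_i\|\nabla\phi_i(x)-\nabla F(x)\|^2,\qquad
\tilde\sigma^2=\frac1T\sum_i\sup_{x\in\mathcal X}\|\nabla\phi_i(x)-\nabla F(x)\|^2 .
$$
All norms are Euclidean. For $G$-Lipschitz losses, $\sigma\le\tilde\sigma\le2G$.

### 1.2 Existing Results

For general losses with a strongly convex average, Garber et al. (2020) prove $O(dG^2\lambda^{-3}\log T)$ regret, assuming Lipschitz Hessians.

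Sherman et al. (2021) remove the dimension when every loss is $L$-smooth. With replay they obtain $O(\frac{G^2}\lambda\log T)$ and, for a convex average, $\tilde O(\sqrt T)$, up to additive terms that depend on $L$. In one pass they obtain $O(\frac{LG^2}{\lambda^2}\log T)$ and $\tilde O(T^{2/3})$. Their proof shows that a gradient step contracts in expectation, which uses the smoothness of each loss. This leaves open the optimal rates for Lipschitz losses, and whether replay is ever necessary.

Sachs et al. (2022) and Chen et al. (2023, Section 5.4) give variance-dependent bounds for random order in a different setting. They need the conditional mean of $f_t$ given the past to be convex and smooth in every round. In round $T$ that mean is $f_T$ itself, and any loss can come last. Their bounds therefore apply only when every loss is convex and smooth.

### 1.3 Our Contributions

- For Lipschitz losses, a polynomial-time algorithm with replay attains $O(GD\sqrt T)$ and $O(\frac{G^2}\lambda\log T)$ regret. These match the i.i.d. lower bounds.
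- If $F$ is smooth, $\tilde\sigma$ replaces $G$ in the leading terms. If every loss is smooth, $\sigma$ does. No loss needs to be convex.
- For one-pass learners we prove matching upper and lower bounds, which are polynomially worse.

| Reference | Each loss is | Replay | Convex $F$ | Strongly convex $F$ |
|---|---|---|---|---|
| Sherman et al. (2021) | smooth | yes | $\tilde O(\sqrt T)$ | $O(\frac{G^2}\lambda\log T)$ |
| Sherman et al. (2021) | smooth | no | $\tilde O(T^{2/3})$ | $O(\frac{LG^2}{\lambda^2}\log T)$ |
| Theorems 1, 3 | smooth | yes | $O(\sigma D\sqrt T)$ | $O(\frac{\sigma^2}\lambda\log T)$ |
| Theorems 1, 3 | Lipschitz | yes | $\Theta(GD\sqrt T)$ | $\Theta(\frac{G^2}\lambda\log T)$ |
| Theorems 4, 5 | Lipschitz | no | $\Theta(GD\,T^{2/3})$ | $\Theta(\frac{G^2}\lambda T^{1/3})$ |

*Table 1: Dimension-free regret. The first three rows omit additive terms.*

**Technique.** Chen et al. (2023) split the error of an optimistic hint into sampling noise and movement of the iterate. They then cancel the movement against negative terms in the regret bound. Only the expected loss needs regularity in this argument.

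We use it twice. Inside each member of an ensemble, it controls the regret on a simulated i.i.d. stream. Across the ensemble, we write the bias from sampling without replacement as noise times movement, where the movement now comes from withholding one past loss. Averaging makes this movement small, and strong convexity of $F$ supplies a negative term that cancels it.

**Organization.** Section 2 reviews related work. Section 3 gives the algorithm and its guarantees, and Section 4 treats one-pass learners. Section 5 draws consequences, and Section 6 concludes. Standard calculations are in the appendices.

## 2 Related Work

### 2.1 Optimistic Online Learning

Optimistic OMD originates with Chiang et al. (2012) and Rakhlin and Sridharan (2013). Sachs et al. (2022) showed that optimism adapts to gradient variance. Chen et al. (2023) weakened their convexity assumption to the expected losses and treated non-smooth losses by an implicit update. Our Lemma 2 specializes that analysis to i.i.d. losses.

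### 2.2 Sampling without Replacement

Shamir (2016) analyzes gradient methods through transductive complexity. Nagaraj et al. (2019) and Sherman et al. (2021) bound the sampling bias by algorithmic stability, as we do. We also borrow from Sherman et al. the simulation of i.i.d. samples by replay.

Bernasconi et al. (2025) give a different template for moving stochastic algorithms to random order. Dong and Yoshida (2023) and Sakaue and Yoshida (2026) start from offline algorithms of low average sensitivity. Koren et al. (2022) show that SGD itself can be slow without replacement, whereas our lower bound covers all one-pass first-order methods.

### 2.3 Bagging

Bagging is due to Breiman (1996). Soloff et al. (2024) prove that it stabilizes any algorithm with bounded outputs in a Hilbert space, and inequality (2) below is a version of their bound. Montasser (2026) applies bagging to robust learning.

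## 3 Bagged Optimistic Mirror Descent

We state the assumptions, the algorithm and the guarantees, and then give the analysis.

### 3.1 Assumptions

**Assumption 1 (bounded gradients).** $\|\nabla\phi_i(x)\|\le G$ for all $i$ and all $x\in\mathcal X$.

**Assumption 2 (bounded domain).** $\mathcal X$ has diameter $D>0$.

**Assumption 3 (convex average).** $F$ is convex.

**Assumption 4 (strongly convex average).** $F$ is $\lambda$-strongly convex.

**Assumption 5 (smooth average).** $\nabla F$ is $L$-Lipschitz.

**Assumption 6 (smooth losses).** Every $\nabla\phi_i$ is $L$-Lipschitz. This implies Assumption 5.

### 3.2 Algorithm

Let $m=\lceil T/2\rceil$, and call rounds $2j-1$ and $2j$ *block* $j$. The learner runs $T$ members with independent randomness. Each member performs the optimistic update
$$
\hat w_{j+1}=\Pi_{\mathcal X}[\hat w_j-\eta_jg_j],\qquad w_{j+1}=\Pi_{\mathcal X}[\hat w_{j+1}-\eta_{j+1}M_{j+1}],\tag{1}
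$$
where $\Pi_{\mathcal X}$ is the projection and $M_{j+1}$ is the hint.

**Algorithm 1 (Bagged Optimistic OMD).** Every member starts from the same point $w_1=\hat w_1\in\mathcal X$, with $M_1=0$ and an empty list $U$ of rounds. For $j=1,\dots,m$:

1. Throughout block $j$, play the mean of the members' points $w_j$. Stop if $j=m$.
2. Each member draws a uniform sign $\zeta_j$ and a uniform $\iota_j\in[T]$.
   - If $\iota_j\le|U|$, it lets $I_j$ be the $\iota_j$-th entry of its list.
   - Otherwise it takes $I_j=2j$ if $\zeta_j=1$ and $I_j=2j-1$ if $\zeta_j=-1$, and appends $I_j$ to its list.
3. Each member sets $h_j=f_{I_j}$, $g_j=\nabla h_j(w_j)$ and $M_{j+1}=g_j$, and applies (1).

Each block costs $T$ gradient evaluations and $2T$ projections.

### 3.3 Convex Average

Each member uses the step size
$$
\eta_j=\frac D{\sqrt{4G^2+Q_{j-1}}},\qquad Q_j=\sum_{l\le j}\|g_l-M_l\|^2 .
$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
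$$
\mathbb E[\mathbf{Reg}_T]\le18\,GD\sqrt T .
$$
*With the same step sizes, it also satisfies*
$$
\mathbb E[\mathbf{Reg}_T]\le
\begin{cases}
18\,\tilde\sigma D\sqrt T+44LD^2+16GD&\text{under Assumption 5},\\
18\,\sigma D\sqrt T+47LD^2+16GD&\text{under Assumption 6}.
\end{cases}
$$

The implicit update of Chen et al. (2023) gives a variance bound with no smoothness at all. Replace the second step of (1) by
$$
w_{j+1}\in\arg\min_{x\in\mathcal X}\Big\{h_j(x)+\frac1{2\eta_{j+1}}\|x-\hat w_{j+1}\|^2\Big\},
$$
with a fixed rule for ties, and put $M_{j+1}=\nabla h_j(w_{j+1})$.

**Theorem 2.** *Under Assumptions 1–3, the implicit variant satisfies $\mathbb E[\mathbf{Reg}_T]\le14\,\tilde\sigma D\sqrt T+12GD$.*

**Remark 1.** The implicit subproblem can be non-convex, so we make no efficiency claim for Theorem 2. Its proof uses only first-order stationarity of $w_{j+1}$.

### 3.4 Strongly Convex Average

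Here each member uses $\eta_j=1/(\lambda j/2+\rho)$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, Algorithm 1 with $\rho=0$ satisfies*
$$
\mathbb E[\mathbf{Reg}_T]\le\frac{G^2}\lambda(32\ln T+74).
$$
*With $\rho=5L$, it satisfies*
$$
\mathbb E[\mathbf{Reg}_T]\le
\begin{cases}
\frac1\lambda(48\sigma^2\ln T+16\tilde\sigma^2)+6LD^2+4GD&\text{under Assumption 5},\\[2pt]
\frac{52\sigma^2}\lambda(1+\ln T)+9LD^2+4GD&\text{under Assumption 6}.
\end{cases}
$$

**Remark 2.** An i.i.d. sequence is a random ordering of a random multiset. So lower bounds for i.i.d. individually convex losses hold in our model too. Random linear losses give $\Omega(GD\sqrt T)$, and Hazan and Kale (2014) give $\Omega(\frac{G^2}\lambda\log T)$ for strongly convex losses. The first bounds of Theorems 1 and 3 are therefore optimal.

### 3.5 Analysis

We first consider a single member.

**Lemma 1 (Sherman et al., 2021, adapted).** *A member's losses $h_1,\dots,h_{m-1}$ are i.i.d. uniform draws from $\phi_1,\dots,\phi_T$.*

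*Proof.* Condition on $(\zeta_l,\iota_l,\pi(I_l))_{l<j}$. Each of the $|U|$ losses used so far is replayed with probability $1/T$. With probability $(T-|U|)/T$ the member reads a round outside $U$. The loss in that round is uniform over the $T-|U|$ unused ones. ∎

Define the member's regret on this stream by $R=\sum_{j\le m}\mathbb E[F(w_j)-F(x^\star)]$. The next lemma is proved in Appendix A.

**Lemma 2.** *In the setting of Theorem 1, $R\le5GD\sqrt T$. Under Assumption 5, also $R\le7\sigma D\sqrt T+22LD^2+8GD$.*

*In the setting of Theorem 2, $R\le5\tilde\sigma D\sqrt T+6GD$.*

*In the setting of Theorem 3, $R\le\frac{G^2}\lambda(16\ln T+5)$ if $\rho=0$. If $\rho=5L$ and Assumption 5 holds, then $R\le\frac{24\sigma^2}\lambda\ln T+3LD^2+2GD$.*

Lemma 2 controls $F(x_t)$, but the learner pays $f_t(x_t)$. The main step is to bound the bias $b_t=\mathbb E[f_t(x_t)-F(x_t)]$. Define
$$
\bar w_j=\mathbb E[w_j\mid\pi],\qquad \nu_j=\mathbb E\|w_j-\bar w_j\|^2\le D^2 .
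$$

**Lemma 3 (bias of the ensemble).** *For every round $t$ in block $j$,*
$$
b_t\le4\tilde\sigma\sqrt{\nu_j/T}.
$$
*Under Assumption 6, also*
$$
b_t\le2\sigma\sqrt{\frac{\nu_j}{T-t+1}}+\frac{3L\nu_j}T .
$$

*Proof.* Write $\bar w=\bar w_j$ and $n=2(j-1)<t$. The point $\bar w$ is a function of $\pi(1),\dots,\pi(n)$.

*Withholding one loss.* For $l<j$ let $\delta_l=\mathbb E[\zeta_lw_j\mid\pi]$. Given $\pi$, the signs are centered and orthonormal. Bessel's inequality gives
$$
\sum_{l<j}\|\delta_l\|^2\le\mathbb E\big[\|w_j-\bar w\|^2\mid\pi\big].
$$
For a round $s\le n$ in block $l$, let $\bar w^{-s}$ be the mean of $w_j$ given $\pi$ and given that $\zeta_l$ points to the other round of that block. Then $\bar w^{-s}=\bar w\pm\delta_l$, so
$$
\mathbb E\sum_{s\le n}\|\bar w-\bar w^{-s}\|^2\le2\nu_j.\tag{2}
$$

*Symmetry.* A member whose sign points away from $s$ never reads $f_s$. Hence $\bar w^{-s}$ depends only on the values $\pi(s')$ with $s'\le n$ and $s'\ne s$. Swapping $\pi(s)$ and $\pi(t)$ preserves both $\bar w^{-s}$ and the law of $\pi$, while it negates $f_t-f_s$. Thus $\mathbb E[(f_t-f_s)(\bar w^{-s})]=0$. In the same way, $\mathbb E[(f_t-f_s)(\bar w)]=0$ for $s>n$. Since $F=\frac1T\sum_sf_s$,
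$$
\mathbb E[(f_t-F)(\bar w)]=\frac1T\sum_{s\le n}\mathbb E\big[(f_t-f_s)(\bar w)-(f_t-f_s)(\bar w^{-s})\big].\tag{3}
$$

*Finite ensemble.* Given $\pi$ the members are i.i.d., so
$$
\mathbb E[x_t\mid\pi]=\bar w,\qquad\mathbb E\|x_t-\bar w\|^2=\nu_j/T.\tag{4}
$$

*First bound.* Let $\Lambda_s=\sup_x\|\nabla f_s(x)-\nabla F(x)\|$, so that $\mathbb E\Lambda_s^2=\tilde\sigma^2$. The function $f_t-f_s$ is $(\Lambda_t+\Lambda_s)$-Lipschitz. By Cauchy–Schwarz and (2), the right side of (3) is at most
$$
\frac1T\sqrt{4n\tilde\sigma^2}\sqrt{2\nu_j}\le2\sqrt2\,\tilde\sigma\sqrt{\nu_j/T}.
$$
By (4), replacing $\bar w$ with $x_t$ adds at most $\mathbb E[\Lambda_t\|x_t-\bar w\|]\le\tilde\sigma\sqrt{\nu_j/T}$.

*Second bound.* Now $f_t-f_s$ is $2L$-smooth. The integrand of the $s$-th term of (3) is therefore at most
$$
\|\nabla f_t(\bar w^{-s})-\nabla f_s(\bar w^{-s})\|\,\|\bar w-\bar w^{-s}\|+L\|\bar w-\bar w^{-s}\|^2 .
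$$
Condition on the $n-1$ values of $\pi$ that determine $y=\bar w^{-s}$. Then $(\pi(s),\pi(t))$ is a uniform pair of distinct indices among the remaining $N=T-n+1$. With $e_i=\nabla\phi_i(y)-\nabla F(y)$ and sums over those indices,
$$
\frac1{N(N-1)}\sum_{i\ne i'}\|e_i-e_{i'}\|^2\le\frac2{N-1}\sum_i\|e_i\|^2\le\frac{2T\sigma^2}{T-n}.
$$
Cauchy–Schwarz and (2) bound (3) by $2\sigma\sqrt{\nu_j/(T-n)}+2L\nu_j/T$, and $T-n\ge T-t+1$.

Finally, expand the $2L$-smooth function $f_t-F$ around $\bar w$. By (4) the linear term has mean zero, so passing to $x_t$ adds at most $L\nu_j/T$. ∎

#### 3.5.1 Proof of Theorems 1 and 2

Jensen's inequality gives $\mathbb EF(x_t)\le\mathbb EF(w_j)$ for $t$ in block $j$. Each block has at most two rounds, so
$$
\mathbb E[\mathbf{Reg}_T]\le2R+\sum_tb_t .
$$
Lemma 3 and $\nu_j\le D^2$ give $\sum_tb_t\le4\tilde\sigma D\sqrt T$. Under Assumption 6 they also give $\sum_tb_t\le4\sigma D\sqrt T+3LD^2$. Insert Lemma 2 and use $\sigma\le\tilde\sigma\le2G$. ∎

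#### 3.5.2 Proof of Theorem 3

The mean squared distance of the members from $x_t$ has expectation $(1-1/T)\nu_j\ge\nu_j/2$. Strong convexity therefore sharpens Jensen's inequality to $\mathbb EF(x_t)\le\mathbb EF(w_j)-\frac\lambda4\nu_j$. Hence
$$
\mathbb E[\mathbf{Reg}_T]\le2R+\sum_t\Big(b_t-\frac\lambda4\nu_{\lceil t/2\rceil}\Big).
$$
The negative term cancels the movement in Lemma 3, because $a\sqrt\nu-\frac\lambda4\nu\le a^2/\lambda$. The sum is thus at most $16\tilde\sigma^2/\lambda$. Under Assumption 6 it is also at most $\frac{4\sigma^2}\lambda(1+\ln T)+3LD^2$. Insert Lemma 2 and use $\tilde\sigma\le2G$. ∎

## 4 Extension: Learning without Replay

We now determine the regret of learners that cannot return to old losses.

### 4.1 Upper Bounds

**Theorem 4.** *Under Assumptions 1–3, a one-pass learner with one gradient per round and $O(d)$ memory achieves $\mathbb E[\mathbf{Reg}_T]\le5GD\,T^{2/3}$. Under Assumption 4, such a learner achieves $O(\frac{G^2}\lambda T^{1/3})$.*

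The learner runs gradient descent for $\lceil T^{2/3}\rceil$ rounds and then commits to an average of its iterates. The proof is in Appendix B.

### 4.2 Lower Bounds

**Theorem 5.** *There are absolute constants $c,T_0>0$ such that the following hold for all $T\ge T_0$, $K\ge1$ and $d\ge10^5KT^5$.*

*(a) Let $\mathcal X\subset\mathbb R^d$ be a ball of diameter $D$. For every randomized one-pass learner with at most $K$ queries per round, some instance satisfying Assumptions 1–3 forces*
$$
\mathbb E[\mathbf{Reg}_T]\ge c\,GD\,T^{2/3}.
$$

*(b) For all $G,\lambda>0$ there is a ball $\mathcal X\subset\mathbb R^d$ on which every such learner suffers $\mathbb E[\mathbf{Reg}_T]\ge c\frac{G^2}\lambda T^{1/3}$ for some instance satisfying Assumptions 1 and 4.*

**Remark 3.** The ball in (b) has radius of order $G/(\lambda T^{1/3})$. So (b) concerns bounds that hold for every domain, such as the first bound of Theorem 3 and the second bound of Theorem 4.

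### 4.3 Analysis

The hard instance has a hidden descent direction $u$, which enters $\nabla F$ only after the learner has made progress on a preliminary task. Any reachable point with that much progress identifies about $T^{2/3}$ losses that have already gone by. We place the whole slope along $u$ in those losses. That progress forces memorization is familiar from Attias et al. (2024).

We work on the ball of radius $8$ and rescale at the end. Set
$$
k=\lceil T^{2/3}\rceil,\qquad\epsilon=\frac1{40\sqrt k},\qquad\tau=\frac1{4T},\qquad\mu_0=10^{-8}.
$$
We take $T$ large enough that $\epsilon^2T\ge1$ and $100\tau\le\mu_0$. The constants are not optimized.

#### 4.3.1 The Construction

Let $H$ have orthonormal basis $u,v,v',z_1,\dots,z_T,z_1',\dots,z_T'$. For $x\in H$ put
$$
p_i=z_i+\epsilon v,\qquad q_i=z_i'+\epsilon v',\qquad A_i(x)=4\epsilon-\langle p_i,x\rangle,\qquad B_i(x)=\langle p_i-q_i,x\rangle-\epsilon .
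$$
The point $x^\circ=5v+5v'+u$ has norm below $8$, and $A_i(x^\circ)=B_i(x^\circ)=-\epsilon$.

**Visible part.** Define the nonnegative convex functions
$$
\Phi_j(x)=\max\Big\{\theta A_j(x)+\sum_{i\ne j}\omega_iB_i(x):\ \theta\in[0,1],\ 0\le\omega_i\le\tfrac1k,\ \sum_i\omega_i\le1\Big\}.\tag{5}
$$
Each is $3$-Lipschitz. Their average is $\Phi=\max_{\ell\in\mathcal L}\ell$, where $\mathcal L$ consists of the averages of one affine function from (5) for each $j$.

Every $\ell\in\mathcal L$ has the form $\sum_i\alpha_iA_i+\sum_i\beta_iB_i$, with $\alpha_i,\beta_i\in[0,1/k]$, $\sum_i\alpha_i\le1$ and $\sum_i\beta_i\le1$. Call $\mu(\ell)=\sum_i(\alpha_i+\beta_i)\le2$ its *mass*. Since $\epsilon^2\le1/k$,
$$
\Big\|\sum_i\alpha_ip_i\Big\|^2\le\frac2k\sum_i\alpha_i,\qquad\Big\|\sum_i\beta_i(p_i-q_i)\Big\|^2\le\frac4k\sum_i\beta_i .
$$
It follows that
$$
\ell(x^\circ)=-\epsilon\mu(\ell),\qquad\|\nabla\ell\|^2\le8\mu(\ell)/k\le16/k.\tag{6}
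$$

**Hidden direction.** For $h\in\mathbb R$ let
$$
\Psi(x,h)=\max_{\ell\in\mathcal L}\big\{\ell(x)-\epsilon h\,(\mu_0-\mu(\ell))_+\big\}.
$$
Writing $\operatorname{clip}$ for the projection onto $[-\tau,\tau]$, define
$$
F(x)=\Psi(x,\langle u,x\rangle),\qquad r(x)=\Psi(x,\operatorname{clip}\langle u,x\rangle)-\Phi(x).
$$
As a maximum of affine functions, $F$ is convex. By (6), $F(x^\circ)\le-\mu_0\epsilon$ and $F$ is $5/\sqrt k$-Lipschitz. Likewise $F-\Phi$ and $r$ are $9/\sqrt k$-Lipschitz, and $|r|\le\epsilon\tau$.

**Losses.** Let $\chi_i(x)=\min\{1,(\langle z_i',x\rangle/\tau-1)_+\}$ and $S=\sum_i\chi_i$. Define
$$
\phi_j=\Phi_j+(F-\Phi)+\kappa_j\,r,\qquad\kappa_j=\frac{T\chi_j-S}{\max\{S,k\}}.\tag{7}
$$
Since $\sum_j\kappa_j=0$, the average of the $\phi_j$ is exactly $F$.

To bound the Lipschitz constant, note that $|\kappa_j|\le T/k$, that $\chi_j$ is $1/\tau$-Lipschitz, and that $S$ is $\sqrt T/\tau$-Lipschitz. So $\kappa_j$ has Lipschitz constant at most
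$$
\frac{T+\sqrt T}{k\tau}+\frac{T^{3/2}}{k^2\tau}\le\frac{3T}{k\tau}.
$$
The product $\kappa_jr$ then has Lipschitz constant at most $9T/k^{3/2}+3T\epsilon/k\le10$. Hence every $\phi_j$ is $15$-Lipschitz.

#### 4.3.2 What the Current Loss Reveals

Fix the arrival order. The construction is symmetric in the indices, so we may label the losses in that order. Let
$$
E_t=\operatorname{span}\{p_1,\dots,p_t,\ q_1,\dots,q_{t-1}\}.
$$

**Lemma 4.** *On the open set $\{x\in H:\|x\|<9,\ \operatorname{dist}(x,E_t)<\tau\}$ we have $\phi_t=\Phi_t\ge0$. On this set, $\nabla\phi_t(x)\in E_t$ wherever the gradient exists.*

*Proof.* We use a counting fact:

> $(\ast)$ If $y\in\mathbb R^T$ satisfies $\|y\|\le13$ and $\epsilon\sum_iy_i\ge\frac12$, then more than $k$ entries of $y$ exceed $1/T$.

Otherwise Cauchy–Schwarz would give $\sum_iy_i\le13\sqrt k+1<20\sqrt k=\frac1{2\epsilon}$.

Let $x'=\sum_ia_ip_i+\sum_ib_iq_i$ be the projection of $x$ onto $E_t$. Then $a_i=0$ for $i>t$, $b_i=0$ for $i\ge t$, and $\|a\|^2+\|b\|^2\le81$. In particular $\|a-b\|\le13$. Moreover,
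$$
\langle p_i,x'\rangle=a_i+\epsilon^2\sum_la_l,\qquad\langle q_i,x'\rangle=b_i+\epsilon^2\sum_lb_l .
$$

*Step 1: no maximizer in (5) for $\Phi_t(x)$ has $\omega_i>0$ with $i>t$.* Suppose one does. Then $B_i(x)\ge0$, and so
$$
B_i(x')=\epsilon^2\sum_l(a_l-b_l)-\epsilon\ge-2\tau\ge-\epsilon/2 .
$$
By $(\ast)$, at least $k$ indices $l\ne t$ satisfy $a_l-b_l>1/T$. For each of them, $B_l(x)-B_i(x)>1/T-4\tau=0$. Since $\omega_i>0$, one of these indices has $\omega_l<1/k$. Moving weight from $i$ to $l$ increases the objective, a contradiction.

Thus $\nabla\Phi_t(x)$, where it exists, is a combination of $p_t$ and the vectors $p_i-q_i$ with $i<t$. It lies in $E_t$.

*Step 2: if $\Phi(x)\ge\epsilon$, then $r(x)=0$.* By (6) and $\|x-x^\circ\|\le17$, every $\ell$ of mass below $\mu_0$ satisfies
$$
\ell(x)\le17\sqrt{8\mu_0/k}\le\epsilon/4 .
$$
For $|h|\le\tau$, its term in $\Psi(x,h)$ therefore stays below $\epsilon$. The terms of all other $\ell$ do not depend on $h$, and one of them attains $\Phi(x)$. So $\Psi(x,h)=\Phi(x)$.

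*Step 3: if $\Phi(x)<\epsilon$, then $S(x)\ge k$.* Let $\bar q=\frac1T\sum_iq_i$. Taking $\theta=1$ and $\omega_i=\frac1{T-1}$ in (5) shows that $\Phi(x)\ge3\epsilon-\langle\bar q,x\rangle$. Hence $\langle\bar q,x\rangle>2\epsilon$, and
$$
\Big(\frac1T+\epsilon^2\Big)\sum_lb_l=\langle\bar q,x'\rangle\ge\epsilon .
$$
As $1/T\le\epsilon^2$, we get $\epsilon\sum_lb_l\ge\frac12$. By $(\ast)$, more than $k$ indices have $b_l>1/T=4\tau$. Each of them has $\langle z_l',x\rangle>3\tau$, so $\chi_l(x)=1$.

*Conclusion.* Both $u$ and $z_t'$ are orthogonal to $E_t$. Thus $|\langle u,x\rangle|<\tau$, which gives $F(x)-\Phi(x)=r(x)$. Likewise $\chi_t(x)=0$. At $x$, (7) now reads
$$
\phi_t=\Phi_t+\Big(1-\frac S{\max\{S,k\}}\Big)r,
$$
and the last term vanishes by Steps 2 and 3. ∎

To obtain differentiable losses, convolve every $\phi_j$ with the same smooth density supported on the ball of radius $\tau/4$ in $H$. Call the results $\tilde\phi_j$. They are $15$-Lipschitz, their average $\tilde F$ is convex, and
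$$
\tilde F(x^\circ)\le-\mu_0\epsilon+50\epsilon\tau\le-\mu_0\epsilon/2 .
$$
Lemma 4 gives
$$
\|x\|\le8,\ \operatorname{dist}(x,E_t)\le\tau/2\quad\Longrightarrow\quad\tilde\phi_t(x)\ge0\ \text{ and }\ \nabla\tilde\phi_t(x)\in E_t.\tag{8}
$$

#### 4.3.3 Proof of Theorem 5

We hide $H$ by a random rotation, a standard device in oracle lower bounds (see Woodworth and Srebro, 2016). Appendix B proves the form we need.

**Lemma 5.** *Let $O$ be a uniformly random orthogonal $d\times d$ matrix, let $d>2n$, and fix differentiable functions $\psi_1,\dots,\psi_n$ on $\mathbb R^d$. A deterministic procedure makes adaptive queries $y_1,\dots,y_n$. Query $s$ returns $\psi_s(O^\top y_s)$ and $O\gamma_s$, where $\gamma_s=\nabla\psi_s(O^\top y_s)$. Then $O$ can be coupled with a uniformly random $n$-dimensional subspace $W$ so that*
$$
O^\top y_s\in W+\operatorname{span}\{\gamma_1,\dots,\gamma_{s-1}\}\qquad\text{for all }s .
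$$

Embed $H$ in $\mathbb R^d$, let $P_H$ be the projection onto it, and use the losses $y\mapsto\tilde\phi_j(P_HO^\top y)$. Fix the arrival order and the learner's random seed. Count the played point as the first query of its round, and pad every round to $K+1$ queries. Apply Lemma 5 with $n=(K+1)T$.

We have $\mathbb E\|P_HP_W\|_F^2=n(2T+3)/d$. By Markov's inequality and $d\ge10^5KT^5$, the event
$$
\mathcal G=\{\|P_HP_W\|_{\mathrm{op}}\le\tau/32\}
$$
has probability at least $1-1/T$.

We claim that on $\mathcal G$, every query $y$ in round $t$ gives a point $P_HO^\top y$ satisfying the premise of (8). We use induction on the queries. The earlier vectors $\gamma_s$ lie in $E_t$, by (8) and because the spaces $E_t$ are nested. So $O^\top y=e+w$ with $e\in E_t$ and $w\in W$. Projecting onto $H^\perp$ gives $(1-\tau/32)\|w\|\le8$, so $\|w\|\le16$. Therefore
$$
\operatorname{dist}(P_HO^\top y,E_t)\le\|P_Hw\|\le\tau/2,
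$$
which proves the claim.

On $\mathcal G$ the learner's loss is thus nonnegative in every round, while the point $Ox^\circ$ has average loss at most $-\mu_0\epsilon/2$. Off $\mathcal G$ the regret is at least $-15\cdot16\,T$. Hence
$$
\mathbb E[\mathbf{Reg}_T]\ge\Big(1-\frac1T\Big)\frac{\mu_0\epsilon T}2-240=\Omega(T^{2/3}).
$$
After averaging over the order and the seed, some fixed $O$ attains this bound. Rescaling the domain and the losses proves (a).

For (b), add $\frac{\lambda_0}2\|y\|^2$ to every loss, with $\lambda_0=\mu_0\epsilon/128$. This known term reveals nothing and is nonnegative. It costs the comparator at most $\mu_0\epsilon/4$ per round, and the losses remain $16$-Lipschitz. The regret is therefore still $\Omega(\epsilon T)=\Omega(T^{1/3}/\lambda_0)$. The ratio $\lambda\,\mathbf{Reg}_T/G^2$ is invariant under rescaling of the domain and the losses, so (b) follows. ∎

## 5 Implications

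### 5.1 Convex Losses in Random Order

When every loss is convex and smooth, Sachs et al. (2022) and Chen et al. (2023) obtain a leading term of order $\sigma D\sqrt{T\log(e\tilde\sigma/\sigma)}$. The last bound of Theorem 1 improves this even in their setting.

**Corollary 1.** *For convex $L$-smooth losses in random order, Algorithm 1 has expected regret $O(\sigma D\sqrt T+LD^2+GD)$.*

### 5.2 One Shuffled Pass over a Finite Sum

Consider minimizing a convex average of $T$ Lipschitz functions offline. With $T$ samples drawn with replacement, SGD reaches error $O(GD\,T^{-1/2})$. In high dimension, no first-order method matches this in one shuffled pass.

**Corollary 2.** *In the setting of Theorem 5(a), the minimax value of $\mathbb E[F(\hat x)-F(x^\star)]$ over one-pass methods with output $\hat x$ is $\Theta(GD\,T^{-1/3})$.*

*Proof.* The upper bound is (12) in Appendix B. For the lower bound, treat $\hat x$ as one more query in round $T$. The bound on the probability of $\mathcal G$ still holds. On $\mathcal G$, the point $P_HO^\top\hat x$ is within $\tau/2$ of $E_T$. Within distance $\tau$ of $E_T$ we have $F=\Phi+r\ge-\epsilon\tau$. So the error on $\mathcal G$ is at least $\mu_0\epsilon/2-\epsilon\tau\ge\mu_0\epsilon/4$. Off $\mathcal G$ it is nonnegative. ∎

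## 6 Conclusion and Future Work

We determined the dimension-free minimax regret for Lipschitz losses with a convex or strongly convex average in random order. With replay, bagged optimistic OMD attains the i.i.d. rates $\sqrt T$ and $\log T$. Without replay, the rates are $T^{2/3}$ and $T^{1/3}$.

Two questions remain open. Algorithm 1 uses $O(T)$ gradients per round, and we do not know whether a constant number suffices without smoothness. Also, the smoothness constant of our hard instance grows with $T$. Theorem 5 therefore does not decide the one-pass rate for losses with a fixed smoothness constant.

## Appendix A: Omitted Proofs for Section 3

### A.1 Proof of Lemma 2

We follow Chen et al. (2023). Extend the member's stream by one independent uniform draw $h_m$. Let $\xi_j=g_j-\nabla F(w_j)$. By Lemma 1, $\xi_j$ has mean zero given $h_1,\dots,h_{j-1}$, and $\mathbb E\|\xi_j\|^2\le\sigma^2$. Hence, with $\lambda=0$ in the convex case,
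$$
R\le\mathbb E\sum_j\Big(\langle g_j,w_j-x^\star\rangle-\frac\lambda2\|w_j-x^\star\|^2\Big).
$$

Put $a_j=\|g_j-M_j\|\le2G$ and $s_j=\|w_j-\hat w_{j+1}\|$. Projections are nonexpansive, so $s_j\le\eta_ja_j$. Write
$$
\langle g_j,w_j-x^\star\rangle=\langle g_j-M_j,w_j-\hat w_{j+1}\rangle+\langle M_j,w_j-\hat w_{j+1}\rangle+\langle g_j,\hat w_{j+1}-x^\star\rangle .
$$
The optimality conditions of the projections defining $w_j$ and $\hat w_{j+1}$ bound the last two terms. This gives
$$
\langle g_j,w_j-x^\star\rangle\le a_js_j+\frac{\|x^\star-\hat w_j\|^2-\|x^\star-\hat w_{j+1}\|^2}{2\eta_j}-\frac{\|w_j-\hat w_j\|^2+s_j^2}{2\eta_j}.\tag{9}
$$
The step sizes are nonincreasing, so the final fractions sum to at least
$$
Z=\sum_{j\ge2}\frac{\|w_j-w_{j-1}\|^2}{4\eta_{j-1}}.
$$
Under Assumption 5 and with $M_j=g_{j-1}$, the hint error splits into noise and movement:
$$
a_j^2\le3\|\xi_j\|^2+3\|\xi_{j-1}\|^2+3L^2\|w_j-w_{j-1}\|^2\qquad(j\ge2).\tag{10}
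$$

**Convex case.** Since $\eta_j\le D/\sqrt{Q_j}$, we have $\sum_j\eta_ja_j^2\le2D\sqrt{Q_m}$. The middle terms of (9) sum to at most $D^2/(2\eta_m)$. Hence
$$
R\le\mathbb E\Big[\tfrac52D\sqrt{4G^2+Q_m}-Z\Big].\tag{11}
$$
As $a_1\le G$, we have $4G^2+Q_m\le(4m+1)G^2\le4TG^2$. This gives $R\le5GD\sqrt T$.

For smooth $F$ we split the steps as in Kavis et al. (2019). Let $J$ be the number of indices $j\le m$ with $\eta_j>1/L$. If $J\ge1$, then $4G^2+Q_{J-1}<L^2D^2$. So in all cases the indices $j\le J+1$ contribute at most $L^2D^2+4G^2$ to $Q_m$.

Let $P=\sum_{j\ge J+2}\|w_j-w_{j-1}\|^2$. Then $Z\ge LP/4$, and (10) gives
$$
\sqrt{4G^2+Q_m}\le LD+\sqrt8\,G+\sqrt{6\textstyle\sum_j\|\xi_j\|^2}+L\sqrt{3P}.
$$
Now $\frac52DL\sqrt{3P}-\frac L4P\le\frac{75}4LD^2$. With (11) and Jensen's inequality, we get $R\le7\sigma D\sqrt T+22LD^2+8GD$.

**Implicit update.** The first-order condition for $w_{j+1}$ is exactly the second equation of (1) with $M_{j+1}=\nabla h_j(w_{j+1})$. So (11) still holds. For $j\ge2$ we have $a_j=\|\nabla h_j(w_j)-\nabla h_{j-1}(w_j)\|$, which gives $\mathbb Ea_j^2\le4\tilde\sigma^2$. Thus
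$$
R\le\tfrac52D\sqrt{5G^2+4T\tilde\sigma^2}\le5\tilde\sigma D\sqrt T+6GD .
$$

**Strongly convex case.** The middle terms of (9) sum to at most $\frac{D^2}{2\eta_1}+\frac\lambda4\sum_j\|x^\star-\hat w_{j+1}\|^2$. Since $\lambda\eta_j\le2$,
$$
\frac\lambda4\|x^\star-\hat w_{j+1}\|^2-\frac\lambda2\|x^\star-w_j\|^2\le\frac\lambda2s_j^2\le a_js_j .
$$
Using $a_1s_1\le GD$, we obtain
$$
R\le\frac{D^2}{2\eta_1}+2GD+\mathbb E\Big[2\sum_{j\ge2}\eta_ja_j^2-Z\Big].
$$

For $\rho=0$, use $a_j\le2G$ together with $\lambda D\le2G$, which follows from strong convexity. This gives $R\le\frac{G^2}\lambda(16\ln T+5)$.

For $\rho=5L$, insert (10). The movement terms cancel against $Z$, because
$$
6L^2\eta_j\le\tfrac65L\le\tfrac54L\le\frac1{4\eta_{j-1}}.
$$
The noise terms contribute at most $12\sigma^2\sum_{j\ge2}\eta_j\le\frac{24\sigma^2}\lambda\ln T$. Finally, $\lambda\le L$ gives $D^2/(2\eta_1)\le3LD^2$. ∎

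## Appendix B: Omitted Proofs for Section 4

### B.1 Proof of Theorem 4

Let $n=\lceil T^{2/3}\rceil\le2T^{2/3}$. Compute $y_{t+1}=\Pi_{\mathcal X}[y_t-\eta_t\nabla f_t(y_t)]$ for $t\le n$. Play $y_t$ in these rounds, and afterwards play an average $\hat x$ of $y_1,\dots,y_n$. Then
$$
\mathbf{Reg}_T=\sum_{t\le n}\big(f_t(y_t)-f_t(\hat x)\big)+T\big(F(\hat x)-F(x^\star)\big).
$$

The function $F$ is a mixture of the averages of the past and the remaining losses, with weight $(t-1)/T$ on the past. So for $t\le n$, the conditional mean of $\nabla f_t(y_t)$ is within $b=2GT^{-1/3}$ of $\nabla F(y_t)$. Put $\Delta_t=\mathbb E[F(y_t)-F(x^\star)]$ and $d_t=\mathbb E\|y_t-x^\star\|^2$. Expanding $\|y_{t+1}-x^\star\|^2$ gives
$$
\Delta_t+\frac\lambda2d_t\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2+b\sqrt{d_t}.
$$

For convex $F$, take $\eta_t=D/(G\sqrt n)$ and the uniform average. Then
$$
\mathbb E[F(\hat x)-F(x^\star)]\le GD/\sqrt n+bD\le3GD\,T^{-1/3}.\tag{12}
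$$
The expected regret is at most $nGD+3GD\,T^{2/3}\le5GD\,T^{2/3}$.

For strongly convex $F$, take $\eta_t=\frac4{\lambda(t+1)}$ and weights proportional to $t$. Use $b\sqrt{d_t}\le\frac\lambda4d_t+b^2/\lambda$ and $b^2\le8G^2/n$, and multiply by $t$:
$$
t\Delta_t+\frac\lambda8t(t+1)d_{t+1}\le\frac\lambda8(t-1)t\,d_t+\frac{10G^2}\lambda .
$$
Summing, and using $d_1\le4G^2/\lambda^2$, gives
$$
d_t\le\frac{80G^2}{\lambda^2t},\qquad\mathbb E[F(\hat x)-F(x^\star)]\le\frac{20G^2}{\lambda n},\qquad\mathbb E\|\hat x-x^\star\|^2\le\frac{40G^2}{\lambda^2n}.
$$
Since $f_t(y_t)-f_t(\hat x)\le G\|y_t-\hat x\|$, the expected regret is $O\big(\frac{G^2}\lambda(\sqrt n+T/n)\big)=O(\frac{G^2}\lambda T^{1/3})$. ∎

### B.2 Proof of Lemma 5

We generate $O$ as the queries arrive. At each moment, $O$ has been specified on a subspace $Y$, initially $\{0\}$. Given the history, $O$ is uniform among the orthogonal maps that extend this restriction.

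Write query $s$ as $y_s=y'+\alpha e$, where $y'\in OY$ and $e$ is a unit vector orthogonal to $OY$. If $\alpha=0$, choose $e$ by any fixed rule. The vector $O^\top e$ is uniform on the unit sphere of $Y^\perp$. Generate it by drawing a fresh standard Gaussian vector $\xi_s$, projecting it onto $Y^\perp$ and normalizing. Add $\xi_s$ to $Y$.

Now $O^\top y_s$ is determined and lies in $Y$, so the returned value and $\gamma_s$ are determined too. Draw $O\gamma_s$ from its conditional law, and add $\gamma_s$ to $Y$.

By induction, $O^\top y_s\in\operatorname{span}\{\xi_1,\dots,\xi_s,\gamma_1,\dots,\gamma_{s-1}\}$. The vectors $\xi_s$ are i.i.d. Gaussian, so $W=\operatorname{span}\{\xi_1,\dots,\xi_n\}$ is a uniformly random $n$-dimensional subspace. ∎
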